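# Optimal Projection Complexity of Equality-constrained Stochastic Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao, Shen, Yin and Chen (2022) solved stochastic bilevel problems with linear equality constraints at both levels using $\tilde O(\epsilon^{-2})$ samples, and designed variants that skip projections. We determine how many projections these problems require. Let $\kappa$ be the condition number and $\gamma$ the strength of the coupling in the lower-level constraint. We give a method that uses $O(\epsilon^{-2})$ samples, $O((\kappa^3+\kappa^2\gamma^2)/\epsilon)$ upper-level projections and $O((\kappa^{7/2}+\kappa^{5/2}\gamma^2)/\epsilon)$ lower-level projections. We prove that both projection counts are optimal up to absolute constants when there are sufficiently many constraints. The lower bounds hold for every randomized algorithm, even one that knows both objectives exactly and has unlimited computation. For fixed $\kappa,\gamma$ and $m$ constraints, the complexity at each level is $\min\{m,1/\epsilon\}$ up to a factor $\log m$.

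## 1 Introduction

Projected stochastic gradient descent spends one projection on every sample. When a projection means solving a large linear system, projections dominate the cost. Bilevel problems make this worse: both the upper level (UL) and the lower level (LL) can be constrained, and the LL constraints also enter the UL gradient.

Xiao et al. (2022) studied the problem

$$
\min_{x\in\mathcal X}F(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_{y\in\mathcal Y(x)}g(x,y), \tag{1}
$$

where $f$ and $g$ are expectations, $\mathcal X=\{x:Bx=e\}$ and $\mathcal Y(x)=\{y:Ay+h(x)=c\}$. The matrices may be rank deficient and $h$ may be nonlinear.

Their algorithm AiPOD drives the squared projected gradient below $\epsilon$ with $\tilde O(\epsilon^{-2})$ samples and projections. For $h=0$, their variant E2-AiPOD lowers the projection count to $\tilde O(\epsilon^{-1.5})$. Their variant E-AiPOD trades projections for batch size, and its stated bound reaches $\tilde O(\epsilon^{-1})$ at the largest permitted batch. These bounds contain logarithms, leave the dependence on conditioning implicit, and come without lower bounds. This leaves the following question.

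> *How many projections does (1) require at each level, and can one method attain both minima with $O(\epsilon^{-2})$ samples?*

### 1.1 Contributions

Let $\Delta$ bound the initial gap, and let $\kappa,\gamma$ be as in Assumptions 1–2 below. Throughout,

$$
\Lambda:=\kappa+\sqrt\kappa\,\gamma,\qquad L:=\kappa\Lambda^2\asymp\kappa^3+\kappa^2\gamma^2,\qquad K_*:=L\Delta/\epsilon .
$$

- **C1)** We give an algorithm, Acc-AiPOD, that allows nonlinear coupling and uses $O(\epsilon^{-2})$ samples. After a warm-up whose projection cost is independent of $\epsilon$, it makes $O(K_*)$ UL and $O(\sqrt\kappa K_*)$ LL projections (Theorem 1). These bounds contain no logarithms or dimension factors.
- **C2)** We prove matching lower bounds $\Omega(K_*)$ and $\Omega(\sqrt\kappa K_*)$ (Theorem 2). This is the main contribution. The algorithm is given $f$, $g$ and $h$ in full, so no batch size, local update rule or higher-order oracle can improve either count.
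- **C3)** With at most $m$ constraints per level, $m$ projections per level always suffice, and $\Omega(\min\{m/\log m,K_*\})$ are necessary (Corollary 1).

### 1.2 Technical challenges

- **T1)** The estimates of Xiao et al. give $F$ a smoothness constant of order $\kappa^3(1+\gamma)^2$, which can be too large by a factor $\kappa$. The sharp rate requires tracking errors in a Hessian norm that changes at every iteration.
- **T2)** Standard lower bounds hide directions in the objective. Here the objective is public, and all hardness must come from a linear map that can be queried in both directions.
- **T3)** The hard function must have curvature $L$, although $f$ has bounded second derivatives and $g$ has bounded third derivatives. We build it from many scales and place the fine scales in $g$.

| Method | Coupling $h$ | Batch size | Samples | UL projections | LL projections |
|---|---|---|---|---|---|
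| AiPOD | nonlinear | $O(1)$ | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-2})$ |
| E-AiPOD | nonlinear | $\tau\le\tilde O(\epsilon^{-1})$ | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-2}/\tau)$ | $\tilde O(\epsilon^{-2}/\tau)$ |
| E2-AiPOD | none | $O(1)$ | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-1.5})$ | $\tilde O(\epsilon^{-1.5})$ |
| **Theorem 1** | nonlinear | $O(\epsilon^{-1})$ | $O(\epsilon^{-2})$ | $O(L\Delta/\epsilon)$ | $O(\sqrt\kappa L\Delta/\epsilon)$ |
| **Theorem 2** | linear | any | unlimited | $\Omega(L\Delta/\epsilon)$ | $\Omega(\sqrt\kappa L\Delta/\epsilon)$ |

*Table 1. Every use of $A$ is charged to the lower level. Xiao et al. charge the uses of $A$ inside the UL gradient to the upper level, so they report a smaller LL count for E-AiPOD.*

### 1.3 Related works

**Unconstrained bilevel optimization.** Warm-started inner loops with mini-batches were analyzed by Ji et al. (2021) and, without logarithms, by Arbel and Mairal (2022). Chen, Ji and Zhang (2026) obtain $\tilde O(\kappa^{7/2}/\epsilon)$ deterministic gradient calls by accelerating the inner loop, and prove a lower bound of $\Omega(\kappa^{5/2}/\epsilon)$. Our algorithm combines these ideas with the solver of Lan (2012). Our lower bounds count a different resource.

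**Constrained bilevel optimization.** The implicit gradient formula and the constrained quadratic subproblem that we use are due to Xiao et al. (2022). Kornowski et al. (2024) obtain $\tilde O(\epsilon^{-1})$ deterministic first-order calls for linear coupling and full row rank.

**Lower bounds.** Ouyang and Xu (2021), Salim et al. (2022) and Liu et al. (2025) give lower bounds for single-level first-order methods under affine constraints. The closest result we know is arXiv:2612.32206, which proves an $\Omega(\epsilon^{-1})$ projection bound, in our convention, for a known quadratic objective and an unknown feasible set. That bound cannot hold for a quadratic on an affine set: if it is bounded below there, it is convex there, and acceleration applies.

Our construction borrows the following ideas:

- sequential discovery along a chain (Carmon et al., 2020);
- inner chains that delay and amplify a signal (Li et al., 2021; Chen, Ji and Zhang, 2026);
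- conditioning a random matrix on past queries (see Braverman et al., 2020);
- the soft-covering argument of information theory (see Cuff, 2013).

Recursive hard functions also appear in the fixed-dimension black-box bounds of arXiv:2612.42959.

## 2 Acc-AiPOD: An Accelerated Variant of AiPOD

### 2.1 Preliminaries

Vector norms are Euclidean, and matrix and tensor norms are operator norms. The letter $C$ denotes absolute constants. Put $P_x=I-B^\dagger B$, $P_y=I-A^\dagger A$ and $y_0(x)=A^\dagger(c-h(x))$. Following Xiao et al., a random $\hat x\in\mathcal X$ is *$\epsilon$-stationary* if $\mathbb E\|P_x\nabla F(\hat x)\|^2\le\epsilon$.

**Counting projections.** The data $h,c,e$ are known. The matrices are accessed through two oracles.

- A *UL projection* maps $(v,b)$ to $P_xv+B^\dagger b$.
- An *LL projection* maps $(v,b)$ to $P_yv+A^\dagger b$ and the multiplier $A^{\dagger\top}v$.

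The choices $b=e$ and $b=c-h(x)$ give the projections onto $\mathcal X$ and $\mathcal Y(x)$. AiPOD also uses the multiplier when $h\ne0$.

For $p=(x,y)$, write $H_p=\nabla_{yy}g(p)$ and $\|u\|_p^2=u^\top H_pu$. Define

$$
\psi_p(u)=\tfrac12\|u\|_p^2+\langle\nabla_yf(p),u\rangle,\qquad u^*(p)=\arg\min_{u\in\operatorname{Ker}A}\psi_p(u),
$$

$$
d(p,u)=\nabla_xf(p)+\nabla_{xy}g(p)u+\nabla y_0(x)^\top\big(\nabla_yf(p)+H_pu\big).
$$

Finally, let $\mathcal U=\{u\in\operatorname{Ker}A:\|u\|\le\kappa\}$. Projecting onto $\mathcal U$ takes one LL projection and a rescaling.

### 2.2 Algorithm development

Every stochastic estimate below averages $n_b$ fresh samples at a fixed point. The samples can be accumulated one at a time, but the point does not move between projections as it does in E2-AiPOD.

> **Algorithm 1: ACC$(\psi,\mathcal C,v_0)$** (Lan, 2012).
> Set $w_0=v_0$. For $s=1,\dots,S$, with $\tau_s=2/(s+1)$:
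> 1. Form an estimate $\hat g_s$ of $\nabla\psi$ at $\bar w_s=(1-\tau_s)w_{s-1}+\tau_sv_{s-1}$.
> 2. Set $v_s=\operatorname{Proj}_{\mathcal C}(v_{s-1}-\frac s4\hat g_s)$ and $w_s=(1-\tau_s)w_{s-1}+\tau_sv_s$.
>
> Return $w_S$.

> **Algorithm 2: Acc-AiPOD.**
> Set $y^{-K_0}=y^{\rm in}$, $u^{-K_0}=0$, and $x^k=x^0$ for $k\le0$. For $k=1-K_0,\dots,K-1$:
> 1. Set $y^k=\mathrm{ACC}(g(x^k,\cdot),\mathcal Y(x^k),y^{k-1})$ and $p_k=(x^k,y^k)$.
> 2. Set $u^k=\mathrm{ACC}(\psi_{p_k},\mathcal U,u^{k-1})$.
> 3. If $k\ge0$, form an estimate $d^k$ of $d(p_k,u^k)$ and set $x^{k+1}=\operatorname{Proj}_{\mathcal X}(x^k-\alpha d^k)$.
>
> Return a uniformly random one of $x^0,\dots,x^{K-1}$.

In step 3 we average before applying $A^{\dagger\top}$. An iteration therefore costs at most one UL projection and $2S+1$ LL projections.

### 2.3 Theoretical analysis

**Assumption 1.** We have $\|\nabla_yf\|\le1$. The maps $\nabla f,\nabla g,\nabla_{xy}g,\nabla_{yy}g$ are $1$-Lipschitz. The maps $A^\dagger h$ and $A^\dagger\nabla h$ are $\gamma$-Lipschitz.

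**Assumption 2.** Each $g(x,\cdot)$ is $\mu$-strongly convex, and $\kappa=1/\mu$.

**Assumption 3.** Stochastic gradients of $f$ and $g$ are unbiased with variance at most $\sigma^2$. Stochastic products of $\nabla_{xy}g$ and $\nabla_{yy}g$ with a vector $u$ are unbiased with variance at most $\sigma^2\|u\|^2$.

**Assumption 4.** Every $\mathcal Y(x)$ is nonempty. The initial points satisfy $x^0\in\mathcal X$, $F(x^0)-\inf_{\mathcal X}F\le\Delta$ and $\|y^{\rm in}-y^*(x^0)\|^2\le\Delta_y$, where $\Delta_y\ge1$.

The setting of Xiao et al. satisfies these assumptions after $f$ and $g$ are divided by their largest Lipschitz constants. In their notation, $\gamma\le\|A^\dagger\|\max\{\ell_{h,0},\ell_{h,1}\}$.

The first lemma, proved in Appendix A, shows that $y^*$ amplifies the coupling by only $\sqrt\kappa$.

**Lemma 1 (Stability).** *Under Assumptions 1, 2 and 4, for all $p=(x,y)$, $p'$ and $u\in\mathcal U$:*

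*(a) $y^*$ is $\Lambda$-Lipschitz, $u^*(p)\in\mathcal U$ and $\|u^*(p)\|_p^2\le\kappa$;*

*(b) $\|u-u^*(p')\|_{p'}\le\|u-u^*(p)\|_p+3\kappa^{3/2}\|p-p'\|$;*

*(c) $\|d(p,u)-\nabla F(x)\|\le\kappa\Lambda\big(6\|y-y^*(x)\|+\kappa^{-3/2}\|u-u^*(p)\|_p\big)$;*

*(d) $\nabla F$ is $12L$-Lipschitz.*

**Theorem 1 (Complexity of Acc-AiPOD).** *Under Assumptions 1–4, let $0<\epsilon\le\Delta$ and choose*

$$
\alpha=\frac1{24L},\qquad S=\lceil42\sqrt\kappa\rceil,\qquad K=\lceil244K_*\rceil,
$$

$$
K_0=\Big\lceil\log_2\Big(2+\frac{2\kappa\Delta_y}\Delta\Big)\Big\rceil,\qquad n_b=1+\Big\lceil\frac{896\kappa^2LS\sigma^2}\epsilon\Big\rceil .
$$

*Then Algorithm 2 returns an $\epsilon$-stationary point. It uses $O(K_*)$ UL projections, $O(\sqrt\kappa(K_*+K_0))$ LL projections and $O\big((K_*+K_0)(\sqrt\kappa+\kappa^3L\sigma^2/\epsilon)\big)$ samples.*

The proof is in Appendix B. The sample order $\epsilon^{-2}$ is optimal. Our class contains single-level $1$-smooth problems, for which Arjevani et al. (2023) show that $\Omega(\Delta\sigma^2\epsilon^{-2})$ stochastic gradients are necessary when $\epsilon\le\Delta/C$.

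## 3 Lower Bounds on the Number of Projections

### 3.1 Construction of the hard function

The objective contains exponentially many candidate descent paths. The constraint selects one of them, and following it requires $T$ table lookups in sequence.

**A search tree.** Fix $J\ge2$ and put $q=(1+\sqrt5)/2$. The *nodes* are the binary words of length less than $J$ that do not contain $11$. Node $v$ has left child $v0$ and right child $v1$. Children that are not nodes are *leaves*. The height of a word $v$ is $J-|v|$.

Between $q^l$ and $q^{l+1}$ words of length $l$ avoid $11$, so there are $T\asymp q^J$ nodes. Number the nodes $1,\dots,T$ in in-order and the leaves $0,\dots,T$ from left to right. Let $j_t$ be the height of node $t$.

The path to leaf $t$ makes its last right turn at node $t$ (if $t\ge1$) and its last left turn at node $t+1$ (if $t<T$). A leaf ends in at most two ones. Hence, if the parent of leaf $t$ has height $j$, then

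$$
j_t\ge j,\qquad j\le j_{t+1}\le j+2, \tag{2}
$$

whenever these nodes exist.

**Tables and keys.** The public data are a unit vector $a_{1,1}\in\mathbb R^n$ and, for each $1\le t<T$, a table of $N$ rows $(b_{t,i},a_{t+1,i})\in\mathbb R^n\times\mathbb R^n$ with $\|a_{t+1,i}\|=1$.

The hidden data are orthogonal matrices $Q_1,\dots,Q_J$ and row indices $i_1,\dots,i_{T-1}$. Put $i_0=1$ and $Q=\operatorname{diag}(Q_1,\dots,Q_J)$. The *keys* are $a_t:=a_{t,i_{t-1}}$. We call the data *admissible* if:

- **(S1)** all the vectors $a_{t,i}$ are at mutual distance at least $1$, and for each $t$ so are the vectors $b_{t,i}$;
- **(S2)** $\|Q_{j_t}a_{t,i}-b_{t,i'}\|$ is at most $1/10$ when $(i,i')=(i_{t-1},i_t)$, and at least $1$ otherwise.

Thus multiplying a key by its matrix identifies the row that holds the next key.

**The function.** Let $\chi$ be the $C^3$ step that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\chi'(s)=140s^3(1-s)^3$ in between. On $[0,\frac12]$ we have $\chi\le35s^4$ and $\chi'\ge17.5s^3$. By symmetry,

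$$
\chi'\ge\min\{\chi,1-\chi\}^{3/4}. \tag{3}
$$

Put $\mathsf g(v)=\chi(2-20\|v\|)$ and $\mathsf s(v)=\chi(4-10\|v\|)$. Fix a $C^3$ function $\pi$ with $0\le\pi'\le1$ that vanishes on $[0,\frac1{40}]$, has slope $1$ on $[\frac1{20},4]$, and is constant on $[5,\infty)$. For a large absolute constant $\Gamma$, set

$$
r_j=q^{3j/4},\qquad\beta_j=\Gamma q^{15j/16}.
$$

The variables are $z,z'\in(\mathbb R^n)^J$. Write $\hat z_t=z_{j_t}/r_{j_t}$ and $\hat z'_t=z'_{j_t}/r_{j_t}$. For $1\le t<T$, define the *gate* and the *pull*

$$
G_t=\sum_{i,i'}\mathsf g(\hat z_t-a_{t,i})\,\mathsf s(\hat z'_t-b_{t,i'}),\qquad
\pi_t=r_{j_{t+1}}\sum_i\mathsf s(\hat z'_t-b_{t,i})\,\pi(\|\hat z_{t+1}-a_{t+1,i}\|).
$$

Also let $\pi_0=r_{j_1}\pi(\|\hat z_1-a_{1,1}\|)$ and $G_T=\pi_T=0$. By (S1), $0\le G_t\le1$.

Walk down the tree, turning right at node $t$ with probability $G_t$. Let $\omega_t$ be the probability of ending at leaf $t$. The hard function is

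$$
\Psi(z,z')=\sum_{t=0}^T\omega_t\Big(\pi_t-\sum_{s=1}^t\beta_{j_s}\Big)+\sum_{i=1}^J\sum_{j=i}^\infty r_j\,\chi\Big(\frac{\|z_i\|}{2r_j}-1\Big). \tag{4}
$$

The second sum is locally finite, and we call it the *confinement*. The function $\Psi$ depends only on the public data.

### 3.2 Theoretical analysis

The results of this subsection are proved in Appendix C. The first says that, on the subspace $z'=Qz$, every approximate stationary point reveals the last key.

**Lemma 2 (Geometry).** *For admissible data, the following hold.*

*(a) $\Psi=\sum_{j\ge1}\Psi_j$, where each $\Psi_j$ is $C^3$, depends only on the public data, and satisfies $\|\nabla^l\Psi_j\|\le Cq^jr_j^{-l}$ for $0\le l\le3$. Every tail $\sum_{j>j_0}\Psi_j$ is $CT^{1/4}$-Lipschitz, and $\Psi(0)-\inf\Psi\le CT$.*

*(b) Let $\bar\Psi(z)=\Psi(z,Qz)$. If $\|\nabla\bar\Psi(z)\|<1/4$, then $\|\hat z_T-a_T\|<1/20$.*

Now factor $Q_j=R_{j,D}\cdots R_{j,1}$ into $D$ orthogonal matrices. In one *round*, an algorithm submits two vectors $v,v'$ for each pair $(j,s)$, all at once, and receives $R_{j,s}v$ and $R_{j,s}^\top v'$.

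**Lemma 3 (The last key stays hidden).** *Let $D\ge1$ and $n\ge CD^3T$. There is a distribution on admissible data and factors $R_{j,s}$ with the following property. Suppose an algorithm is given the public data, uses at most $(T-1)D-1$ rounds, and outputs a vector in $\mathbb R^n$. Then, with probability at least $3/4$, no multiple of that vector is within $1/20$ of $a_T$.*

**Theorem 2 (Projection lower bounds).** *There is an absolute constant $C_0$ for which the following holds. Let*

$$
\kappa,m\ge C_0,\qquad\gamma\ge0,\qquad0<\epsilon\le C_0^{-1}\min\{\kappa^{-2},\Delta,\Delta^{-1}\},\qquad\bar m=m/\log m .
$$

*Suppose a randomized algorithm is given $f,g,h$ exactly and returns an $\epsilon$-stationary point on every instance of Assumptions 1–4 in which $A$ and $B$ have at most $m$ rows. Then:*

*(a) on some instance, its expected number of UL projections is at least $C_0^{-1}\min\{\bar m,K_*\}$;*

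*(b) on some instance, its expected number of LL projections is at least $C_0^{-1}\min\{\bar m,\ \bar m^{1/4}K_*^{3/4},\ \sqrt\kappa K_*\}$.*

*Each bound holds however many projections are made at the other level.*

In the hard instances, $\sigma=0$, $f$ is Lipschitz in $(x,y)$, and $h$ is linear. Taking $\gamma=0$ gives $h=0$, the setting of E2-AiPOD.

Conversely, $m$ projections with $v=0$ and $b$ ranging over the coordinate vectors reveal $A^\dagger$. This determines $P_y$, the projector onto $(\operatorname{Ran}A^\dagger)^\perp$, so all later LL projections can be simulated. The same holds for $B$. Using at each level the cheaper of this option and Theorem 1 gives the following.

**Corollary 1 (Optimal projection complexity).** *Under the conditions of Theorem 2, suppose $K_0\le K_*$. One algorithm, with the sample complexity of Theorem 1, uses*

$$
O(\min\{m,K_*\})\ \text{UL projections}\quad\text{and}\quad O(\min\{m,\sqrt\kappa K_*\})\ \text{LL projections}.
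$$

*The UL count is optimal up to a constant when $\bar m\ge K_*$, and up to $O(\log m)$ always. The LL count is optimal up to a constant when $\bar m\ge\kappa^2K_*$, and up to $O(\log m)$ when $\bar m\le K_*$ or $\kappa$ is fixed.*

## 4 Application to Federated Bilevel Learning

Xiao et al. express federated bilevel learning as (1) with consensus constraints and $h=0$. A projection is then one averaging round. Theorem 1, applied to the stacked problem, gives $O(\kappa^{7/2}\Delta/\epsilon)$ rounds after the warm-up, of which only $O(\kappa^3\Delta/\epsilon)$ transmit the UL variable.

The order $\epsilon^{-1}$ is already known in this special case (Li et al., 2023; Yang et al., 2023). Theorem 2 does not apply to it, because the consensus subspace is known to the algorithm.

## 5 Conclusions

With sufficiently many constraints, the projection complexity of (1) is $\Theta(L\Delta/\epsilon)$ at the upper level and $\Theta(\sqrt\kappa L\Delta/\epsilon)$ at the lower level. One method attains both with $O(\epsilon^{-2})$ samples. We have not removed the factor $\log m$, and our LL bounds do not match in $\kappa$ when $K_*\ll\bar m\ll\kappa^2K_*$. We do not claim that the sample bound is optimal in $\kappa$.

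## Appendix A: Preliminaries

### A.1 Proof of Lemma 1

Let the columns of $V$ be an orthonormal basis of $\operatorname{Ker}A$, and put $M_p=V(V^\top H_pV)^{-1}V^\top$. Then $u^*(p)=-M_p\nabla_yf(p)$. Lemma 2 of Xiao et al. states that, at $p=(x,y^*(x))$,

$$
\nabla y^*(x)=-M_p\nabla_{yx}g(p)+(I-M_pH_p)\nabla y_0(x).
$$

By the chain rule, $\nabla F(x)=d(p,u^*(p))$ at this point.

**(a)** The matrix $H_p^{1/2}M_pH_p^{1/2}$ is an orthogonal projector, and $\mu I\preceq H_p\preceq I$. Hence

$$
\|M_p\|\le\kappa,\qquad\|H_p^{1/2}M_p\|\le\sqrt\kappa,\qquad\|I-M_pH_p\|\le\sqrt\kappa .
$$

These bounds give (a).

**(b)** Let $\delta=\|p-p'\|$ and

$$
\zeta=\nabla_yf(p')-\nabla_yf(p)+(H_{p'}-H_p)u^*(p),\qquad\text{so that}\quad\|\zeta\|\le2\kappa\delta .
$$

The matrix $M_{p'}H_{p'}$ fixes $\operatorname{Ker}A$ pointwise. The matrix $M_{p'}$ annihilates $\nabla_yf(p)+H_pu^*(p)$, which is orthogonal to $\operatorname{Ker}A$. Therefore $u^*(p')-u^*(p)=-M_{p'}\zeta$, and

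$$
\|u^*(p')-u^*(p)\|_{p'}\le2\kappa^{3/2}\delta. \tag{5}
$$

The vector $v=u-u^*(p)$ satisfies both $\|v\|\le2\kappa$ and $\|v\|\le\sqrt\kappa\|v\|_p$. Thus

$$
\|v\|_{p'}^2\le\|v\|_p^2+\delta\|v\|^2\le(\|v\|_p+\kappa^{3/2}\delta)^2 .
$$

Together with (5), this proves (b).

**(c), (d)** The definition of $d$ gives

$$
\|d(p,u)-d(p,u')\|\le(\sqrt\kappa+\gamma)\|u-u'\|_p=\kappa^{-1/2}\Lambda\|u-u'\|_p \tag{6}
$$

and

$$
\|d(p',u^*(p))-d(p,u^*(p))\|\le(1+\kappa)\delta+\gamma\|\zeta\|+\gamma(1+\kappa)\delta\le4\kappa\Lambda\delta .
$$

With (5), these show that $p\mapsto d(p,u^*(p))$ is $6\kappa\Lambda$-Lipschitz. This and (6) give (c). With (a), it shows that $\nabla F$ has Lipschitz constant $6\kappa\Lambda(1+\Lambda)\le12L$. ∎

## Appendix B: Theoretical Analysis for Acc-AiPOD

### B.1 Supporting lemma of Theorem 1

The following estimate is essentially Lan's. We prove it because our starting point may be infeasible.

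**Lemma 4.** *Let $\psi$ be convex and $1$-smooth, with minimizer $v^*$ over a closed convex set $\mathcal C$. If the estimates in ACC are conditionally unbiased with variance at most $\tilde\sigma^2$, then for any $v_0$,*

$$
\mathbb E[\psi(w_S)-\psi(v^*)]\le\frac{4\|v_0-v^*\|^2}{S^2}+\frac{S\tilde\sigma^2}4 .
$$

*Proof.* Let $W_s=\frac{s(s+1)}8(\psi(w_s)-\psi(v^*))$. Smoothness and convexity give

$$
W_s\le W_{s-1}+\tfrac s4\langle\nabla\psi(\bar w_s),v_s-v^*\rangle+\tfrac14\|v_s-v_{s-1}\|^2 .
$$

The optimality condition for the projection gives

$$
\tfrac s4\langle\hat g_s,v_s-v^*\rangle\le\tfrac12\|v_{s-1}-v^*\|^2-\tfrac12\|v_s-v^*\|^2-\tfrac12\|v_s-v_{s-1}\|^2 .
$$

For $\zeta_s=\nabla\psi(\bar w_s)-\hat g_s$, Young's inequality gives

$$
\tfrac s4\langle\zeta_s,v_s-v^*\rangle\le\tfrac s4\langle\zeta_s,v_{s-1}-v^*\rangle+\tfrac{s^2}{16}\|\zeta_s\|^2+\tfrac14\|v_s-v_{s-1}\|^2 ,
$$

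where the first term on the right has mean zero. Adding these inequalities and summing over $s$ yields

$$
\mathbb EW_S\le\tfrac12\|v_0-v^*\|^2+\tfrac S4\cdot\tfrac{S(S+1)}8\tilde\sigma^2 .\qquad∎
$$

### B.2 Error of lower level

Define

$$
Y_k=\mathbb E\|y^k-y^*(x^k)\|^2,\qquad U_k=\kappa^{-3}\,\mathbb E\|u^k-u^*(p_k)\|_{p_k}^2,\qquad X_k=\mathbb E\|x^k-x^{k-1}\|^2 .
$$

Put $E_k=Y_k+U_k$ and $\mathsf v=\kappa S\sigma^2/n_b$.

**Lemma 5.** *For $k>-K_0$, we have $E_k\le\frac12E_{k-1}+\Lambda^2X_k+3\mathsf v$.*

*Proof.* Let $\theta=8\kappa/S^2\le1/220$. Lemma 4, strong convexity and Lemma 1(a) give

$$
Y_k\le2\theta(Y_{k-1}+\Lambda^2X_k)+\mathsf v/2 .
$$

All query points in the $u$-update lie in $\mathcal U$, so the variance there is at most $4\kappa^2\sigma^2/n_b$. On $\operatorname{Ker}A$ we have $\psi_p(u)-\psi_p(u^*(p))=\frac12\|u-u^*(p)\|_p^2$. Lemma 4 and Lemma 1(b) therefore give

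$$
U_k\le2\theta U_{k-1}+18\theta\,\mathbb E\|p_k-p_{k-1}\|^2+2\mathsf v .
$$

By Lemma 1(a), $\mathbb E\|p_k-p_{k-1}\|^2\le3(4\Lambda^2X_k+Y_k+Y_{k-1})$. Substituting, and using $54\theta\le1$, we obtain

$$
E_k\le58\theta E_{k-1}+220\theta\Lambda^2X_k+3\mathsf v.\qquad∎
$$

### B.3 Descent of upper level and proof of Theorem 1

By Lemma 1(a), $E_{-K_0}\le\Delta_y+1\le2\Delta_y$. Since $X_k=0$ for $k\le0$, Lemma 5 gives $E_0\le\Delta/\kappa+6\mathsf v$. Summing Lemma 5 then gives

$$
\sum_{k=0}^{K-1}E_k\le\frac{2\Delta}\kappa+2\Lambda^2\sum_{k=1}^KX_k+12K\mathsf v. \tag{7}
$$

The conditional variance of $d^k$ is at most $(1+\gamma)^2(1+\kappa)^2\sigma^2/n_b\le4\kappa L\mathsf v$. By Lemma 1(c) and Cauchy–Schwarz,

$$
\mathbb E\|d^k-\nabla F(x^k)\|^2\le\kappa L(37E_k+4\mathsf v). \tag{8}
$$

Since $x^{k+1}=x^k-\alpha P_xd^k$ and $\alpha=1/(24L)$, Lemma 1(d) yields

$$
F(x^{k+1})\le F(x^k)-\frac\alpha2\|P_x\nabla F(x^k)\|^2-6L\|x^{k+1}-x^k\|^2+\frac\alpha2\|d^k-\nabla F(x^k)\|^2 .
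$$

Take expectations, sum over $k$, and insert (7) and (8). The coefficient of $\sum_kX_k$ is $-6L+37\alpha L^2<0$. Hence

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|P_x\nabla F(x^k)\|^2\le\frac{122L\Delta}K+448\kappa L\mathsf v\le\epsilon .
$$

The algorithm makes $K$ UL projections and at most $(2S+1)(K+K_0)$ LL projections. It draws $O(n_b)$ samples per LL projection. ∎

## Appendix C: Theoretical Analysis for the Lower Bounds

### C.1 Proof of Lemma 2

**Part (a).** By (S1), near any point at most one summand of $G_t$ and one summand of $\pi_t$ is nonzero. The radial functions involved are constant near the origin and outside a fixed ball, so their derivative bounds do not depend on $n$. Thus $\|\nabla^lG_t\|\le Cr_{j_t}^{-l}$. By (2), $\|\nabla^l\pi_t\|\le Cr_j^{1-l}$ when the parent of leaf $t$ has height $j$.

Let $\omega(v)$ be the probability that the walk visits $v$. Let $\Sigma_l(j)$ be the sum of $\|\nabla^l\omega(v)\|$ over all nodes and leaves of height $j$. Then $\Sigma_0\le1$. For $l\ge1$ we have $\Sigma_l(J)=0$, and the product rule gives

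$$
\Sigma_l(j-1)\le\Sigma_l(j)+C\sum_{i=1}^lr_j^{-i}\,\Sigma_{l-i}(j).
$$

The first coefficient is $1$ because the two turning probabilities sum to $1$. Since $r_j$ grows geometrically, induction on $l$ gives $\Sigma_l(j-1)\le Cr_j^{-l}$ for $l\le3$.

The rewards $\beta_{j_s}$ in a subtree of height $j$ sum to at most

$$
\sum_{i\le j}q^{j-i+1}\beta_i\le C\Gamma q^j, \tag{9}
$$

with $C$ independent of $\Gamma$. Let $\bar\beta(v)$ be the total reward of node $v$ and its left subtree. Then

$$
\sum_t\omega_t\sum_{s\le t}\beta_{j_s}=\sum_v\bar\beta(v)\,\omega(v1).
$$

Define $\Psi_j$ as the sum of three groups of terms:

- the terms $-\bar\beta(v)\omega(v1)$ for nodes $v$ of height $j$;
- the terms $\omega_t\pi_t$ for leaves whose parent has height $j$;
- the at most $j$ confinement terms of scale $r_j$.

The estimates above and $jr_j\le Cq^j$ give $\|\nabla^l\Psi_j\|\le Cq^jr_j^{-l}$.

The terms with $j\le J$ have total gradient norm at most $Cq^{J/4}$. The terms with $j>J$ contain only confinement. Since $r_{j+2}>2r_j$, at most two of them per block have nonzero gradient at any point, so they contribute at most $CJ$. Every tail is therefore $CT^{1/4}$-Lipschitz.

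Finally, all gates vanish at $0$, so $\Psi(0)\le5r_1$. By (9), $\Psi\ge-CT$.

**Part (b).** In this part, the constants $C$ do not depend on $\Gamma$. Substitute $z'=Qz$.

A nonzero summand of $G_t$ forces $\|Q_{j_t}a_{t,i}-b_{t,i'}\|\le0.1+0.4$. By (S2), only $(i_{t-1},i_t)$ can contribute. On the support of $\mathsf g(\hat z_t-a_t)$ we have $\|\hat z'_t-b_{t,i_t}\|\le0.2$. There the factor $\mathsf s$ equals $1$ for row $i_t$ and $0$ for the other rows. Since $\omega_t$ contains the factor $G_t$ for $t\ge1$, the function $\bar\Psi$ is given by (4) with

$$
G_t=\mathsf g(\hat z_t-a_t),\qquad\pi_t=r_{j_{t+1}}\pi(\|\hat z_{t+1}-a_{t+1}\|)\qquad(t<T).
$$

Let $\bar\omega_t$ be the probability of visiting node $t$. Call $\pi_s-\sum_{s'\le s}\beta_{j_{s'}}$ the value of leaf $s$. Let $\Theta_t$ be the expected leaf value starting from the left child of node $t$, minus that starting from the right child. Then

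$$
\nabla_{z_j}\bar\Psi=\sum_t\omega_t\nabla_{z_j}\pi_t-\sum_{t:\,j_t=j}\bar\omega_t\Theta_t\nabla_{z_j}G_t+\nabla_{z_j}(\text{confinement}). \tag{10}
$$

The first sum has norm at most $1$. Below a node of height $j$, all pulls lie in $[0,5r_{j+2}]$ by (2). With (9), this gives, for $\Gamma\ge21$,

$$
\beta_j/2\le\Theta_t\le C\Gamma q^j\qquad(j=j_t). \tag{11}
$$

Assume now that $\|\nabla\bar\Psi(z)\|<1/4$.

*Step 1: $\|z_j\|\le3r_j$ for all $j$.* Suppose not, and differentiate along $z_j/\|z_j\|$. The gates on block $j$ vanish nearby, and the pulls have nonnegative derivative. The confinement term of scale $r_i$ has slope at least $1/4$ on $[2.4r_i,3.6r_i]$. Since $q^{3/4}<3/2$, these intervals for $i\ge j$ cover $[2.4r_j,\infty)$. The derivative is thus at least $1/4$, a contradiction.

*Step 2: the walk is almost deterministic.* Follow the path that turns right exactly when $G_t>1/2$. At its node $t$ of height $j$, let $\delta_j=\min\{G_t,1-G_t\}$. Put

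$$
\eta_j=(r_j/\beta_j)^{4/3}=\Gamma^{-4/3}q^{-j/4},
$$

and take $\Gamma$ large enough that $\sum_j\eta_j\le0.1$. We show $\delta_j\le\eta_j$ by induction from the root.

The induction hypothesis gives $\bar\omega_t\ge0.9$. If $\delta_j>0$, then $\|\hat z_t-a_t\|<0.1$. The confinement and all other gates on block $j$ then vanish nearby. By (3), (10) and (11),

$$
\frac14>0.9\cdot\frac{\beta_j}2\cdot\frac{20\,\delta_j^{3/4}}{r_j}-1 ,
$$

which implies $\delta_j\le\eta_j$.

*Step 3: the path reaches the last key.* Since $G_T=0$, the path ends at a leaf $t-1$ with $t\le T$. It turns left at node $t$, and $\omega_{t-1}\ge0.9$. Let $j=j_t$.

Suppose $\|\hat z_t-a_t\|\ge1/20$. This is automatic when $t<T$, because $G_t\le1/2$. By Step 1 the distance is also at most $4$. Differentiate in block $j$ along the unit vector in the direction $\hat z_t-a_t$. The terms of (10) contribute as follows.

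- The pull of leaf $t-1$ contributes at least $0.9$, and the other pulls at least $-0.1$.
- Gate $t$ contributes a nonnegative amount.
- The confinement contributes a nonnegative amount, since it is active only when $\|\hat z_t\|\ge2$.
- The other nodes of height $j$ are visited with total probability at most $\sum_{i>j}\eta_i\le C\eta_j$. They contribute at least $-C\eta_j\Gamma q^j/r_j=-C\Gamma^{-1/3}$, which exceeds $-0.1$ for large $\Gamma$.

The derivative is at least $0.7$, a contradiction. Hence $t=T$ and $\|\hat z_T-a_T\|<1/20$. ∎

### C.2 Proof of Lemma 3

**The distribution.** Let $\nu=\mathcal N(0,I_n/n)$, $\varsigma=1/20$, $\rho=\sqrt{1-\varsigma^2}$ and $N=\lceil\exp(c_0n)\rceil$. Here $c_0$ is a small absolute constant. The constant in $n\ge CD^3T$ is chosen after $c_0$.

For $1\le t\le T$, define a law $\mathbb P_t$ as follows. Draw independently Haar matrices $R_{j,s}$, uniform unit vectors $a_{\tau,i}$, vectors $b_{\tau,i}\sim\nu$ and uniform indices $i_\tau$. Then, for each $\tau<t$, make the replacement

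$$
b_{\tau,i_\tau}\leftarrow\rho\,Q_{j_\tau}a_\tau+\varsigma\,b_{\tau,i_\tau}.
$$

Under $\mathbb P_T$, each planted pair is within $1/10$ except with probability $C\exp(-n/C)$. Given the matrices and indices, every other pair in (S1) and (S2) consists of independent rotation-invariant vectors whose norms concentrate at $1$. Such a pair is at distance at least $1$ except with probability $C\exp(-n/C)$. There are at most $CT^2N^2$ pairs, so for small $c_0$ the data are admissible with probability at least $0.9$.

The distribution in the lemma is $\mathbb P_T$ conditioned on admissibility. Until the last paragraph we work without this conditioning.

**The induction.** Fix the algorithm's randomness and put $k_t=(t-1)D$. We may assume that it always uses exactly $k_T-1$ rounds. Regard its output as the forward query to $R_{j_T,1}$ in round $k_T$. Round $0$ is empty.

Let $V_t$ be the span of:

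- the keys $a_1,\dots,a_{t-1}$;
- the forward queries to $R_{j_t,1}$ in rounds up to and including $k_t$;
- the answers to transposed queries to $R_{j_t,1}$ in rounds before $k_t$.

Set $d_0=3TD$, $\delta=\exp(-d_0)$ and $\eta=C_1\sqrt{d_0/n}$. Write $\Pi_V$ for the orthogonal projector onto $V$, and let $\mathcal A_t=\{\|\Pi_{V_t}a_t\|\le\eta\}$. Since $V_1=\{0\}$, the event $\mathcal A_1$ is certain. We will prove

$$
\mathbb P_{t+1}(\mathcal A_{t+1})\ge\mathbb P_t(\mathcal A_t)-9D\delta. \tag{12}
$$

We use two standard facts.

**(H)** Suppose that adaptive forward and transposed queries have determined each of several independent Haar matrices on a subspace. Conditionally, the matrices remain independent, and each is a uniform isometry from the orthogonal complement of that subspace onto the orthogonal complement of its image. This follows from Haar invariance by induction on the queries.

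**(F)** Let $U$ have law $\nu$, or be uniform on the unit sphere of a subspace of dimension at least $n/2$. Let $V$ be fixed with $\dim V\le d_0$. For a large absolute $C_1$, with probability at least $1-\delta$ we have $\|\Pi_VU\|\le\eta/2$ and $|\|U\|-1|\le\eta$. This follows from chi-square tail bounds.

*Step 1: a key passes one factor per round.* Work under $\mathbb P_t$. Let $v_0=a_t$ and $v_s=R_{j_t,s}v_{s-1}$. Let $\mathcal H_s$ be the $\sigma$-field generated by:

- the public data and $i_1,\dots,i_{t-1}$;
- the successive images of each $a_\tau$, $\tau<t$, under the factors of $Q_{j_\tau}$;
- the vectors $v_0,\dots,v_{s-1}$;
- the first $k_t+s-1$ rounds.

Under $\mathbb P_t$, the tables depend on the matrices only through the images in the second item. All this information can therefore be produced by adaptive queries and independent randomness, and (H) applies. Each matrix is known on a subspace of dimension at most $T+2TD\le d_0$.

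Let $o_s$ be the norm of the projection of $v_{s-1}$ onto the subspace where $R_{j_t,s}$ is known given $\mathcal H_s$. Define $o_s^-$ in the same way, but just before the transposed query of round $k_t+s-1$ is answered. On $\mathcal A_t$ we have $o_1^-\le\eta$.

That transposed answer adds at most one direction, which is conditionally uniform in the orthogonal complement. By (F), $o_s\le o_s^-+\eta$ except with probability $\delta$.

Given $\mathcal H_s$, fact (H) gives

$$
v_s=\bar v+\sqrt{1-o_s^2}\;U,\qquad\bar v\in W,\quad\|\bar v\|=o_s. \tag{13}
$$

Here $W$ is the known image subspace, $\bar v$ is $\mathcal H_s$-measurable, and $U$ is uniform on the unit sphere of $W^\perp$. For $s<D$, the subspace defining $o_{s+1}^-$ is $\mathcal H_s$-measurable. So $o_{s+1}^-\le o_s+\eta$ except with probability $\delta$. Altogether,

$$
\mathbb P_t(o_D\le2D\eta)\ge\mathbb P_t(\mathcal A_t)-2D\delta. \tag{14}
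$$

*Step 2: the planted entry has a moderate likelihood ratio.* Let

$$
\mathsf k(v,b)=\varsigma^{-n}\exp\Big(\frac{n\|b\|^2}2-\frac{n\|b-\rho v\|^2}{2\varsigma^2}\Big)
$$

be the density of $\mathcal N(\rho v,\varsigma^2I/n)$ with respect to $\nu$. Put $\ell(b)=\mathbb E_t[\mathsf k(v_D,b)\mid\mathcal H_D]$, which is also a probability density with respect to $\nu$.

Condition on $\mathcal H_D$ and suppose $o_D\le2D\eta$. In (13) with $s=D$, realize $U$ as the normalized $W^\perp$-component of a vector $\zeta\sim\nu$. By (F), except with probability $\delta$,

$$
\|v_D-\zeta\|\le2o_D+2\|\Pi_W\zeta\|+|\|\zeta\|-1|\le6D\eta .
$$

For two Gaussians with covariance $\varsigma^2I/n$ and means within $6D\eta$, the likelihood ratio has second moment at most $\exp(36nD^2\eta^2/\varsigma^2)\le\exp(CD^2d_0)$. Moreover, the average of $\mathcal N(\rho\zeta,\varsigma^2I/n)$ over $\zeta$ is $\nu$. The Cauchy–Schwarz and Jensen inequalities therefore give, for every Borel set $E$,

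$$
\int_E\ell\,d\nu\le\delta+\exp(CD^2d_0)\,\nu(E)^{1/2}.
$$

Take $E=\{\ell>N^{1/4}\}\cup\{\|b\|>2\}$. Then $\nu(E)\le N^{-1/4}+\exp(-n/2)$. Since $n\ge CD^3T$, the right side is at most $2\delta$.

Define

$$
\Xi(a,b)=\min\{\ell(b),N^{1/4}\}\;\mathbf 1\{\|b\|\le2\}\;\chi\big(2-2\|\Pi_{V_{t+1}}a\|/\eta\big).
$$

The subspace $V_{t+1}$ is $\mathcal H_D$-measurable. By the last estimate and (F), whenever $o_D\le2D\eta$, the mean of $\Xi$ over an independent uniform unit vector $a$ and $b\sim\nu$ is at least $1-3\delta$.

*Step 3: the table hides its planted row.* The function $\Xi$ depends on table $t$ through the queries, so we need a bound that is uniform over all possible $\Xi$.

For each value of $\dim W$, the function is determined by $O(n^2)$ numbers in $[-1,1]$. These are the entries of $\bar v$, of $\sqrt{1-o_D^2}$ times an orthonormal basis of $W^\perp$, and of $\Pi_{V_{t+1}}$. For $\|b\|\le2$ we have $\|\nabla_v\mathsf k\|\le\exp(Cn)$. So $\Xi$ is an $\exp(Cn)$-Lipschitz function of these numbers in the supremum norm. As $\delta\ge\exp(-n)$, the family has a $\delta$-net of size $\exp(Cn^3)$.

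Under $\mathbb P_t$, the rows of table $t$ are independent draws from the product law of Step 2. Apply Hoeffding's inequality to each member of the net. Except with probability

$$
2\exp\big(Cn^3-2\sqrt N\delta^2\big)\le\delta,
$$

every $\Xi$ in the family has table average within $3\delta$ of its mean.

The density of $\mathbb P_{t+1}$ with respect to $\mathbb P_t$ is $\mathsf k(v_D,b_{t,i_t})$. Under $\mathbb P_t$, the index $i_t$ is independent of $(\mathcal H_D,v_D)$. Consequently,

$$
\begin{aligned}
\mathbb P_{t+1}(\mathcal A_{t+1})&=\mathbb E_t\Big[\frac1N\sum_i\ell(b_{t,i})\,\mathbf 1\{\|\Pi_{V_{t+1}}a_{t+1,i}\|\le\eta\}\Big]\\
&\ge\mathbb E_t\Big[\frac1N\sum_i\Xi(a_{t+1,i},b_{t,i})\Big]\\
&\ge(1-6\delta)\big(\mathbb P_t(\mathcal A_t)-2D\delta-\delta\big),
\end{aligned}
$$

where the last line uses (14). This proves (12).

**Conclusion.** By (12), $\mathbb P_T(\mathcal A_T^c)\le9TD\exp(-3TD)\le0.1$. After conditioning on admissibility, this probability is at most $1/9$. On $\mathcal A_T$, every multiple of the output lies in $V_T$, so its distance from $a_T$ is at least $\sqrt{1-\eta^2}>1/20$. ∎

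### C.3 Proof of Theorem 2

It suffices to satisfy Assumption 1 with an absolute constant in place of $1$. Dividing $f$ and $g$ by that constant leaves $y^*$ and $\gamma$ unchanged, and changes $\kappa,\Delta,\epsilon$ only by constant factors.

Draw the data from Lemma 3, and put $R_s=\operatorname{diag}(R_{1,s},\dots,R_{J,s})$. Take $x^0=0$ and $y^{\rm in}=0$. In both instances, $y$ contains blocks $z,z'\in\mathbb R^{Jn}$ and a scalar $w$, and

$$
g(x,y)=g_0(x,y)+\mu\|y\|^2+g_1(z,z',w).
$$

The quadratic $g_0$ is convex in $y$, does not involve $w$, and has Hessian norm at most $C$. We first describe $g_0$ and minimize $g_0+\mu\|y\|^2$ over $\mathcal Y(x)$.

**The UL instance.** Let $D=1$, $x=(x_1,x_2)$ and $y=(\tilde x,z,z',w)$. The UL constraint is $x_2=Qx_1$ and the LL constraint is $\tilde x=\gamma x$. Put

$$
g_0=\tfrac12\|\tilde x-\sqrt\mu\,(z,z')\|^2-\langle x,(z,z')\rangle .
$$

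Since $1+\sqrt\mu\gamma=\mu\Lambda$, the minimizer has $(z,z')=\Lambda x/3$.

**The LL instance.** Let $24D^2\le\kappa$. Let $x=x_1$ be unconstrained, and let

$$
y=(\tilde x,z,p_1,p_1',\dots,p_D,p_D',z',w).
$$

The LL constraints are $\tilde x=\gamma x$ and $p_s'=R_sp_s$ for $1\le s\le D$. With $p_0'=z/\sqrt D$ and $p_{D+1}=z'/\sqrt D$, put

$$
g_0=\tfrac12\|\tilde x-\sqrt\mu z\|^2-\langle x,z\rangle+\tfrac12\sum_{s=0}^D\|p_s'-p_{s+1}\|^2 .
$$

Substitute $\tilde p_0=p_0'$ and $\tilde p_s=(R_{s-1}\cdots R_1)^\top p_s$ for $1\le s\le D+1$. The matrices then disappear, and the minimizer has $\tilde p_s=\theta_sx$ for scalars $\theta_s$. With $\delta_s=\theta_s-\theta_{s+1}$, the optimality conditions are

$$
\delta_D=2\mu D\theta_{D+1},\qquad\delta_{s-1}=\delta_s+4\mu\theta_s\quad(1\le s\le D),\qquad\delta_0+3\mu D\theta_0=\mu\Lambda\sqrt D .
$$

The first two equations show that all $\theta_s$ and $\delta_s$ have the same sign, and the third shows that it is positive. Hence $\delta_s\le6\mu D\theta_0$. It follows that $\theta_0-\theta_{D+1}\le12\mu D^2\theta_0\le\theta_0/2$, and that $\sqrt D\theta_0\in[\Lambda/9,\Lambda/3]$.

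In both instances, for $x\in\mathcal X$, the minimizer therefore satisfies

$$
z=\Lambda'x_1,\qquad z'=\vartheta Qz, \tag{15}
$$

where the numbers $\Lambda'\in[\Lambda/9,\Lambda/3]$ and $\vartheta\in[\frac12,1]$ do not depend on the hidden data.

**Placing the hard function.** Let

$$
\lambda=\frac{102\sqrt\epsilon}{\kappa\Lambda},\qquad\Phi_j(z,z')=\kappa\lambda^2\,\Psi_j\Big(\frac z\lambda,\frac{z'}{\vartheta\lambda}\Big).
$$

The condition on $\epsilon$ makes $\kappa^3\lambda$ smaller than any prescribed absolute constant. Let $j_0$ be the least integer with $q^{j_0}\ge\kappa^2$. Put $\Phi^-=\sum_{j\le j_0}\Phi_j$ and $\Phi^+=\sum_{j>j_0}\Phi_j$. Lemma 2(a) gives

$$
|\Phi^-|\le C\kappa^3\lambda^2<\lambda,\quad\|\nabla\Phi^-\|\le C\kappa^{3/2}\lambda,\quad\|\nabla^2\Phi^-\|\le C\kappa,\quad\|\nabla^3\Phi^-\|\le C\kappa/\lambda,
$$

$$
\|\nabla\Phi^+\|\le C\kappa\lambda T^{1/4},\qquad\|\nabla^2\Phi^+\|\le C .
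$$

Fix a compactly supported $C^3$ function $\varphi$ with $\varphi(s)=s$ on $[-1,1]$. As in Whitney's extension theorem, we give each scale its own cutoff, $\varphi_j(w)=\lambda r_j\varphi(w/(\lambda r_j))$. Define

$$
f=w+\Phi^+,\qquad g_1=\mu(\Phi^-)^2-2\mu\sum_{j\le j_0}\varphi_j(w)\Phi_j .
$$

The $l$-th derivative of $\mu\varphi_j\Phi_j$ has norm at most $C\lambda^2q^j(\lambda r_j)^{1-l}$. Summing over $j\le j_0$ and using the bounds on $\Phi^-$, we get

$$
\|\nabla^2g_1\|\le C(\sqrt\kappa\lambda+\kappa^3\lambda^2)\le\mu,\qquad\|\nabla^3g_1\|\le C\Big(\sum_jq^{-j/2}+\kappa^3\lambda\Big)\le C .
$$

So $g$ is $\mu$-strongly convex in $y$ and has the required smoothness.

For $|w|<\lambda$ we have $\mu w^2+g_1=\mu(w-\Phi^-)^2$. Take the quadratic minimizer found above and replace its last coordinate by $w=\Phi^-(z,z')$. This point satisfies the LL optimality conditions, so it equals $y^*(x)$. By (15),

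$$
F(x)=\kappa\lambda^2\,\bar\Psi(\Lambda'x_1/\lambda)\qquad(x\in\mathcal X). \tag{16}
$$

Suppose $T\le K_*/C$ for a sufficiently large $C$. Then the initial gap is $O(\kappa\lambda^2T)=O(\epsilon T/L)$, hence at most $\Delta$. Also

$$
\|\nabla f\|\le1+C\kappa\lambda T^{1/4}\le1+C(\epsilon\Delta)^{1/4}\le C,\qquad\|y^*(0)\|\le\lambda\le1 .
$$

Write each constraint $v'=Rv$ as $(v'-Rv)/\sqrt2=0$. The constraint matrices then have orthonormal rows, and $A^\dagger h$ is linear with norm $\gamma$. All the assumptions hold, with $\sigma=0$.

**Reduction to rounds.** The functions $f,g,h$ depend only on public data. On a block with constraint $v'=Rv$, a projection with input $((v,v'),b)$ returns

$$
\Big(\tfrac12v+R^\top\big(\tfrac12v'-\tfrac b{\sqrt2}\big),\ \tfrac12(Rv+v')+\tfrac b{\sqrt2}\Big),
$$

and the multiplier is $(v'-Rv)/\sqrt2$. One round therefore simulates one projection at the level that contains the hidden matrices. Projections at the other level reveal nothing.

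By (16), for $x\in\mathcal X$,

$$
\|P_x\nabla F(x)\|\ge\frac{\kappa\lambda\Lambda}{9\sqrt2}\,\|\nabla\bar\Psi(\Lambda'x_1/\lambda)\|\ge8\sqrt\epsilon\,\|\nabla\bar\Psi(\Lambda'x_1/\lambda)\| .
$$

By Lemma 2(b), $\|P_x\nabla F(x)\|^2\ge4\epsilon$ unless a multiple of block $j_T$ of $x_1$ is within $1/20$ of $a_T$.

Let $k_0=(T-1)D-1$. Suppose that, on every instance, the expected number of projections at the level in question is at most $k_0/4$. By Markov's inequality, the algorithm exceeds $k_0$ such projections with probability at most $1/4$. Apply Lemma 3 to the algorithm truncated at $k_0$ projections. It follows that, with probability at least $1/2$, the original algorithm's output has $\|P_x\nabla F\|^2\ge4\epsilon$. So on some instance the output is not $\epsilon$-stationary. Hence $\Omega(TD)$ projections are necessary.

**Choice of parameters.** With $n=\lceil CD^3T\rceil$, each constraint matrix has at most $(D+1)Jn\le CD^4T\log T$ rows. The available values of $T$ are spaced by bounded ratios. For large $C_0$, we can therefore choose

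$$
T\asymp\min\{\bar m,K_*\},\qquad D=1\ \text{ in (a)},\qquad D\asymp\min\{\sqrt\kappa,(\bar m/T)^{1/4}\}\ \text{ in (b)},
$$

so that $T\le K_*/C$, $24D^2\le\kappa$, and there are at most $m$ rows. The resulting values of $TD$ are the two bounds in the theorem. ∎
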